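# Gaussian neural network operators with equal and unequal widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardaliaguet–Euvrard operators with Gaussian activation give the same width to every neuron. We ask whether this is optimal among all positive operators with radial Gaussian neurons, and show that it is so only in dimension one. Let $\varepsilon$ be the required accuracy on the Lipschitz ball of $[-1,1]^s$, and let $\ell=\log(1/\varepsilon)$. For $s=1$ the least number of neurons is $(2\pi^{-3/2}+o(1))\varepsilon^{-1}\ell^{1/2}$, whether or not the widths may differ. For $s\ge2$ a common width requires the order $\varepsilon^{-s}\ell^{s/2}$, but an arithmetic construction with unequal widths saves a factor $\sqrt{\log\ell}$ for $s=2$, $\ell^{1/4}$ for $s=3$, and $\ell^{1/2}$ for $s\ge4$. In these dimensions an unbounded saving is possible exactly when the permitted relative spread $\delta$ of the widths satisfies $\delta\ell\to\infty$.

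**AMS subject classifications:** 41A25, 41A36, 41A44, 41A63

**Key words:** neural network, Gaussian function, positive operator, saturation error, quadratic form

## 1. Introduction

A network with one hidden layer of radial Gaussian neurons computes a function

$$\sum_{j=1}^N c_jG_{d_j}(x-x_j),\qquad G_d(x)=\frac{1}{(\sqrt\pi d)^s}e^{-\|x\|^2/d^2},\quad x\in\mathbb R^s,$$

with centers $x_j$ and widths $d_j>0$. Its complexity is the number $N$ of neurons. For unrestricted real coefficients, Hangelbroek and Ron [8] obtained approximation rates on smoothness classes, and Darrow [5] recently found sharp rates for piecewise analytic functions of one variable.

The operators of Cardaliaguet and Euvrard [3], studied quantitatively by Anastassiou [1], are more restrictive. Their coefficients are positive multiples of samples, so they need no training and preserve positivity. Chen and Cao [4] treated the Gaussian case

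$$G^1_{n,d}(f,x)=\sum_{|k|\le n^2+n^\alpha}\frac1n f\Big(\frac kn\Big)G_{dn^{\alpha-1}}\Big(x-\frac kn\Big),\qquad 0<\alpha<1,\tag{1}$$

and a bivariate analogue. Their bounds contain a modulus of continuity and an additional term, present because constants are not reproduced. Their experiments search for a good value of the single parameter $d$.

The defect on constants is the saturation error of Maz'ya and Schmidt [16]. It tends to zero if the ratio of width to mesh size grows slowly, at the price of a logarithmic factor in the rate; see also Beatson and Light [2]. In this way, accuracy $\varepsilon$ for Lipschitz functions costs $O(\varepsilon^{-s}\log^{s/2}(1/\varepsilon))$ neurons. We know of no smaller count in the literature for positive operators with radial Gaussian neurons. Ma, Wu and Yang [15] proved that a square root of a logarithm is necessary in a related problem for Gaussian mixtures with a common variance. Lanzara, Maz'ya and Schmidt [13] used several widths in approximate partitions of unity, in order to follow a nonuniform mesh.

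This leads to the following question. *When the target functions are equally smooth everywhere, is anything gained by giving different widths to different neurons?*

Let $Q=[-1,1]^s$. We consider all operators

$$L(f,x)=\sum_{j=1}^N w_j\Big(\int_Q f\,d\nu_j\Big)G_{d_j}(x-x_j),\tag{2}$$

where $w_j>0$, $d_j>0$ and $x_j\in\mathbb R^s$ are arbitrary, and the $\nu_j$ are probability measures on $Q$. Our constructions use point samples only. Define

$$E(L)=\sup\big\{\|Lf-f\|_{C(Q)}:\ |f|\le1,\ |f(x)-f(y)|\le\|x-y\|\text{ on }Q\big\}.$$

The *spread* of $L$ is $\max d_j/\min d_j-1$. For $0\le\delta\le\infty$, let $N_s(\varepsilon,\delta)$ be the least $N$ for which some operator (2) of spread at most $\delta$ has $E(L)\le\varepsilon$. Thus $\delta=0$ means a common width, and $\delta=\infty$ means free widths.

Throughout, $\varepsilon$ is sufficiently small, $\ell=\log(1/\varepsilon)$, and $c,C$ are positive constants depending only on $s$. We prove that

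$$N_1(\varepsilon,\infty)\sim N_1(\varepsilon,0)\sim\frac{2}{\pi^{3/2}}\frac{\sqrt\ell}{\varepsilon}.$$

For $s\ge2$, in contrast, we prove that

$$\frac{c}{(1+\delta\ell)^{s/2}}\le\frac{N_s(\varepsilon,\delta)}{N_s(\varepsilon,0)}\le\frac{C}{\Psi_s(2+\delta\ell)},\qquad 0\le\delta\le1,$$

where

$$\Psi_2(t)=\sqrt{\log t},\qquad\Psi_3(t)=t^{1/4},\qquad\Psi_s(t)=t^{1/2}\quad(s\ge4).$$

In particular, widths that differ by one percent give a better order than any common width, however the centers, weights and samples are chosen.

Section 2 contains general estimates and the univariate theorem. Section 3 treats several variables, and Section 4 discusses the results.

## 2. Approximation on a compact interval

We use the Fourier transform $\hat g(\omega)=\int g(x)e^{-2\pi ix\cdot\omega}dx$. Then $\hat G_d(\omega)=e^{-\pi^2d^2\|\omega\|^2}$ and $G_a*G_b=G_{\sqrt{a^2+b^2}}$, where $G_0$ is the unit mass at the origin. Write

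$$u_j(x)=w_jG_{d_j}(x-x_j),\qquad u=\sum_ju_j.$$

Let $|x|_\infty$ be the maximum norm and $e_1,\dots,e_s$ the coordinate vectors. The first three lemmas hold for every $s$. In the first two, the sum $u$ may be infinite.

**Lemma 1.** *Let $r,D>0$. If $u\le2$ at the points $x\pm re_i$, $1\le i\le s$, then*

$$\sum_{d_j\le D,\ |x_j-x|_\infty\ge r}u_j(x)\le4se^{-r^2/D^2}.$$

**Proof.** For each $j$ in the sum, one of the $2s$ points $x'=x\pm re_i$ satisfies $\|x-x_j\|^2-\|x'-x_j\|^2\ge r^2$. Then $u_j(x)\le e^{-r^2/D^2}u_j(x')$. Now sum over $j$. □

**Lemma 2.** *Suppose that $d_j\le D$ for all $j$, that $|u-1|\le\theta\le1$ on $\mathbb R^s$, and that finitely many terms have their centers in $(1+r)Q$. Let $y_j$ be the point of $Q$ nearest to $x_j$, and put*

$$L(f,x)=\sum_{x_j\in(1+r)Q}f(y_j)u_j(x).$$

*Then $E(L)\le P+\theta+4se^{-r^2/D^2}$, where*

$$P=\sup_x\sum_j\|x-x_j\|u_j(x)\le4s^{3/2}D.$$

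**Proof.** For $x\in Q$ we have $\|x-y_j\|\le\|x-x_j\|$ and

$$L(f,x)-f(x)=\sum_{x_j\in(1+r)Q}(f(y_j)-f(x))u_j(x)+f(x)(L(1,x)-1).$$

Lemma 1 gives $|L(1,x)-1|\le\theta+4se^{-r^2/D^2}$, which proves the first assertion. Integrating the bound of Lemma 1 gives $P\le\sqrt s\int_0^\infty4se^{-t^2/D^2}dt\le4s^{3/2}D$. □

The next lemma shows that, on every cube that is not too small, narrow neurons must carry a fixed share of the mass. Put $\mu_s=\int\|x\|G_1(x)dx$, so that $\mu_1=1/\sqrt\pi$.

**Lemma 3.** *For each $\kappa>1$ there are $R\ge1$ and $\gamma\in(0,1/4)$ with the following property. Let $L$ be an operator (2) with $E(L)\le\varepsilon\le1/(2R^2)$. Then every axis-parallel cube $I\subset(1-2R^2\varepsilon)Q$ of side at least $R^3\varepsilon$ satisfies*

$$\int_I\sum_{d_j>\kappa\varepsilon/\mu_s}u_j\le(1-3\gamma)|I|.$$

**Proof.** Put $\phi_j(x)=\int\min(\|x-y\|,1)\,d\nu_j(y)$. Testing $L$ on $1$ and on $\min(\|x-\cdot\|,1)$ gives

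$$|u(x)-1|\le\varepsilon,\qquad\sum_j\phi_j(x)u_j(x)\le\varepsilon,\qquad x\in Q.\tag{3}$$

By the triangle inequality,

$$\phi_j(x)+\phi_j(x')\ge\|x-x'\|\qquad\text{if }\|x-x'\|\le1.\tag{4}$$

Let $I_1$ and $I_2$ be the neighborhoods of $I$ of radii $R^2\varepsilon$ and $2R^2\varepsilon$ in the maximum norm. Both lie in $Q$. Divide the neurons with $d_j>\kappa\varepsilon/\mu_s$ into three groups.

First let $d_j\ge R\varepsilon$. For $x\in I$ and $x_\pm=x\pm R\varepsilon e_1$ we have $u_j(x_+)u_j(x_-)\ge e^{-2}u_j(x)^2$. Hence $u_j(x)\le3u_j(x')$ for some $x'\in\{x_+,x_-\}$, and (4) yields

$$R\varepsilon\,u_j(x)\le\phi_j(x)u_j(x)+3\phi_j(x')u_j(x').$$

By (3), this group contributes at most $7/R$ at $x$.

Next let $d_j<R\varepsilon$ and $x_j\notin I_1$. By Lemma 1, this group contributes at most $4se^{-R^2}$ at each point of $I$.

For any remaining neuron, the ball of radius $Rd_j$ about $x_j$ lies in $I_2$. Applying (4) to the points $x_j\pm z$, we get

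$$\int_{I_2}\phi_ju_j\ge w_jd_j\mu_s(R),\qquad\mu_s(R)=\int_{\|z\|\le R}\|z\|G_1(z)dz.$$

By (3), the total weight of this group is at most $\mu_s|I_2|/(\kappa\mu_s(R))$.

The mean value over $I$ of the three groups together is therefore at most

$$\frac7R+4se^{-R^2}+\frac{\mu_s}{\kappa\mu_s(R)}\Big(1+\frac4R\Big)^s.$$

This tends to $1/\kappa<1$ as $R\to\infty$. □

For the rest of this section, $s=1$. The following lemma adapts the zero counting of Kalai, Moitra and Valiant [9] by inserting a perturbation at an intermediate width.

**Lemma 4.** *Let $u$ have $N$ terms, let $D>0$, and put*

$$U(x)=\sum_{d_j>D}w_jG_{\sqrt{d_j^2-D^2}}(x-x_j).$$

*If $v$ is real and measurable and $|v|\le|U-1|$, then $u-1-v*G_D$ changes sign at most $2N$ times.*

**Proof.** Consider real measures $\sigma$ consisting of a bounded density and finitely many point masses. Let $S(\sigma)$ be the least $m$ such that $\mathbb R$ splits into $m+1$ intervals, single points allowed, on each of which $\sigma\ge0$ or $\sigma\le0$. Adding a point mass increases $S$ by at most $2$. The Gaussian kernel is totally positive, so $S(\sigma*G_d)\le S(\sigma)$ (see [10, Chapter 5]).

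List the distinct numbers among $d_1,\dots,d_N,D,0$ as $t_0>\dots>t_p=0$. Start from the density $-1$, and for $i=0,\dots,p-1$ perform these steps:

1. If $t_i=D$, subtract $v$.
2. For each $j$ with $d_j=t_i$, add the mass $w_j$ at $x_j$.
3. Convolve with the Gaussian of width $\sqrt{t_i^2-t_{i+1}^2}$.

The outcome is $u-1-v*G_D$. Just before $v$ is subtracted, the density is $U-1$, so this subtraction does not increase $S$. Only the $N$ point masses can increase it. □

To construct $v$, we use the following theorem of Kovrijkine [11, Theorem 1]. Suppose that $\Omega\subset\mathbb R$ is measurable and

$$|\Omega\cap I|\ge\gamma_0a\quad\text{for every interval $I$ of length }a.\tag{5}$$

If $g\in L^1(\mathbb R)$ and $\hat g$ is supported in an interval of length $b$, then

$$\|g\|_1\le(C/\gamma_0)^{C(ab+1)}\|g\|_{L^1(\Omega)}.$$

Dual forms of this inequality are familiar in the control of the heat equation [6].

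**Lemma 5.** *Assume (5), and let $D,\xi>0$ with $D\xi\ge1$. There is a real measurable $v_0$, vanishing outside $\Omega$, such that $|v_0|\le M:=(C/\gamma_0)^{C(a\xi+1)}$ and*

$$\big|v_0*G_D(x)-e^{-\pi^2D^2\xi^2}\cos2\pi\xi x\big|\le CMe^{-3\pi^2D^2\xi^2},\qquad x\in\mathbb R.$$

**Proof.** Let $\mathcal B$ be the space of real $L^1$ functions with spectrum in $[-3\xi,3\xi]$. By Kovrijkine's theorem, the functional

$$g|_\Omega\mapsto\int_{\mathbb R} g(x)\cos2\pi\xi x\,dx,\qquad g\in\mathcal B,$$

is well defined on a subspace of $L^1(\Omega)$ and has norm at most $M$. By the Hahn–Banach theorem it is represented by a function $v_0$ on $\Omega$ with $|v_0|\le M$. Extend $v_0$ by zero. Since $\mathcal B$ is invariant under translations and reflection, $(v_0-\cos2\pi\xi\,\cdot)*g=0$ for all $g\in\mathcal B$.

Fix an even smooth function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Write $G_D=g+h$ with $\hat g(\omega)=\chi(\omega/\xi)\hat G_D(\omega)$. Then $g\in\mathcal B$, so the quantity to be estimated is at most $(M+1)\|h\|_1$. After a dilation, the Cauchy–Schwarz inequality and Plancherel's theorem give

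$$\|h\|_1\le C(\|\psi\|_2+\|\psi'\|_2)\le Ce^{-3\pi^2D^2\xi^2},$$

where $\psi(\omega)=(1-\chi(\omega))e^{-\pi^2D^2\xi^2\omega^2}$. □

These lemmas determine the univariate complexity.

**Theorem 1.** *As $\varepsilon\to0$, uniformly in $0\le\delta\le\infty$,*

$$N_1(\varepsilon,\delta)=\Big(\frac2{\pi^{3/2}}+o(1)\Big)\frac{\sqrt\ell}{\varepsilon}.$$

**Proof.** It suffices to bound $N_1(\varepsilon,0)$ from above and $N_1(\varepsilon,\infty)$ from below.

For the upper bound, take $D=\sqrt{\log n}/(\pi n)$ and $u(x)=n^{-1}\sum_{k\in\mathbb Z}G_D(x-k/n)$. Poisson summation gives

$$|u-1|\le2\sum_{k\ge1}n^{-k^2}\le\frac4n.$$

The function $|x|G_D(x)$ has integral $D/\sqrt\pi$ and total variation less than $1$. Comparing its Riemann sums with the integral gives $P\le D/\sqrt\pi+1/n$. Lemma 2 with $r=n^{-1/2}$ now yields an operator with $2n+O(\sqrt n)$ neurons and

$$E(L)\le\frac{\sqrt{\log n}}{\pi^{3/2}n}+\frac Cn.$$

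The right side is at most $\varepsilon$ for a suitable $n\sim\pi^{-3/2}\sqrt\ell/\varepsilon$.

For the lower bound, let $L$ be any operator (2) with $E(L)\le\varepsilon$. Fix $0<\eta<1/4$, and put

$$\kappa=1+\eta,\qquad D=\kappa\sqrt\pi\,\varepsilon,\qquad J=[-1+\eta,1-\eta].$$

Take $R,\gamma$ from Lemma 3 and $U$ from Lemma 4, so that $U*G_D=\sum_{d_j>D}u_j$. In what follows $\varepsilon$ is small in terms of $\eta$ only.

Let $B\ge R^{3/2}$ be a constant. Let $I\subset J$ be an interval of length $B^2\varepsilon$, and let $I'$ be its $B\varepsilon$-neighborhood. By Lemma 3,

$$\int_IU\cdot\int_{|z|\le B/(\kappa\sqrt\pi)}G_1(z)dz\le\int_{I'}U*G_D\le(1-3\gamma)\Big(1+\frac2B\Big)|I|.$$

Choose $B=B(\eta)$ so large that this implies $\int_IU\le(1-2\gamma)|I|$. Since $U\ge0$, the set $\Omega_0=\{x\in J:U(x)\le1-\gamma\}$ then satisfies $|\Omega_0\cap I|\ge\gamma|I|$.

Every interval of length $2B^2\varepsilon$ has a half whose interior lies either in $J$ or outside $J$. Consequently $\Omega=\Omega_0\cup(\mathbb R\setminus J)$ satisfies (5) with $a=2B^2\varepsilon$ and $\gamma_0=\gamma/2$.

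Apply Lemma 5 with

$$\xi=\frac{(1-\eta)\sqrt\ell}{\pi D}.$$

Then $e^{-\pi^2D^2\xi^2}=\varepsilon^\beta$ with $\beta=(1-\eta)^2\in(1/2,1)$, and $M=e^{O_\eta(\sqrt\ell)}$. The function $v=\gamma M^{-1}v_0\mathbf 1_J$ vanishes outside $\Omega_0$ and is bounded by $\gamma$, so $|v|\le|U-1|$. For $|x|\le1-2\eta$,

$$\big|v*G_D(x)-\gamma M^{-1}\varepsilon^\beta\cos2\pi\xi x\big|\le C\varepsilon^{3\beta}+\int_{|z|\ge\eta}G_D(z)dz\le\varepsilon.$$

On the same interval $|u-1|\le\varepsilon$, whereas $\gamma M^{-1}\varepsilon^\beta>2\varepsilon$. Hence $u-1-v*G_D$ alternates in sign at the points $k/(2\xi)$, $k\in\mathbb Z$, of this interval. Lemma 4 gives

$$N\ge2\xi(1-2\eta)-1=\frac{(1-\eta)(1-2\eta)}{1+\eta}\cdot\frac{2\sqrt\ell}{\pi^{3/2}\varepsilon}-1.$$

Since $\eta$ is arbitrary, the theorem follows. □

**Remark 1.** *The operator in the upper bound is (1) with $dn^\alpha=\pi^{-1}\sqrt{\log n}$, after distant neurons are discarded and exterior sample points are moved to $\pm1$. With this tuning, the construction of [4] is asymptotically optimal among all univariate operators (2), including the leading constant.*

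## 3. Approximation on cubes of $\mathbb R^s$

For a lattice $\Lambda\subset\mathbb R^s$ with dual lattice $\Lambda^*$, Poisson summation gives

$$\Theta_{\Lambda,t}(x):=\frac1{\det\Lambda}\sum_{y\in\Lambda^*}G_{\sqrt t/\pi}(x-y)=\sum_{\xi\in\Lambda}e^{-t\|\xi\|^2}e^{2\pi i\xi\cdot x}.\tag{6}$$

The first sum has $\det\Lambda$ terms per unit volume. We begin by converting periodic sums into operators.

**Lemma 6.** *Let $u$ be a positive Gaussian sum with $\rho$ terms per unit volume. Suppose that its terms repeat periodically, with an axis-parallel period box of sides at most $1$. Suppose also that $|u-1|\le2^s\varepsilon^2$ and that all widths are at most $\sqrt T$, where $T\ge1$. Then there is an operator (2) with $E(L)\le\varepsilon$, with at most $C\rho T^{s/2}\varepsilon^{-s}$ neurons, and with spread no larger than that of $u$.*

**Proof.** Put $h=\varepsilon/(8s^{3/2}\sqrt T)$, and apply Lemma 2 to $u(x/h)$ with $r=1$ and $D=h\sqrt T$. Then $P\le\varepsilon/2$, and the other two error terms are $O(\varepsilon^2)$. At most $\rho(6/h)^s$ terms are retained. □

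The next theorem provides the benchmark for our construction. For $\delta=0$ it is the expected counterpart of the bounds in [15]. Its proof uses the classical device of bounding the weights of a positive quadrature rule with a nonnegative test function.

**Theorem 2.** *For $s\ge1$ and $0\le\delta\le1$,*

$$c\,\frac{\varepsilon^{-s}\ell^{s/2}}{(1+\delta\ell)^{s/2}}\le N_s(\varepsilon,\delta)\le N_s(\varepsilon,0)\le C\varepsilon^{-s}\ell^{s/2}.$$

**Proof.** Since $\sum_{k\in\mathbb Z}e^{-k^2}<2$, we have $|\Theta_{\mathbb Z^s,T}-1|\le2^se^{-(T-1)}$ for $T\ge1$. Lemma 6 with $T=1+2\ell$ gives the upper bound.

Now let $E(L)\le\varepsilon$, let the spread be at most $\delta$, and put $d=\min d_j$. Lemma 3 with $\kappa=2$ and $I=\frac12Q$, together with $u\ge1-\varepsilon$ on $Q$, shows that $d\le2\varepsilon/\mu_s$. All widths are therefore at most $D=4\varepsilon/\mu_s$.

Put $\tilde u=\sum_{x_j\in Q}u_j$. By Lemma 1, $|\tilde u-1|\le2\varepsilon$ on $\frac34Q$. Also $0\le\tilde u\le2$ on $\mathbb R^s$, because no term of $\tilde u$ decreases when $x$ is replaced by the nearest point of $Q$.

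Fix a Schwartz function $F\ge0$ with $F(0)>0$, $\int F=1$, and $\hat F$ supported in the unit ball. Put

$$b=\frac{\sqrt\ell}{2\pi D},\qquad F_b(x)=b^sF(bx),\qquad\hat H(\omega)=\hat F(\omega/b)e^{\pi^2d^2\|\omega\|^2}.$$

Then $H*G_d=F_b$ and $\int H=1$. Since $\pi^2d^2b^2\le\ell/4$, the derivatives of $\omega\mapsto\hat H(b\omega)$ up to order $s+2$ are bounded by $C\ell^{s+2}e^{\ell/4}\le C\varepsilon^{-1/2}$. Hence

$$\int(1+b\|x\|)|H(x)|dx\le C\varepsilon^{-1/2}.$$

As $b^{-1}\le C\varepsilon$, it follows that for $x\in\frac12Q$,

$$|\tilde u*H(x)-1|\le2\varepsilon\|H\|_1+\int_{\|z\|\ge1/4}|H(z)|dz\le C\varepsilon^{1/2}\le1.$$

On the other hand,

$$\tilde u*H(x)=\sum_{x_j\in Q}w_j(F_b*G_{\tau_j})(x-x_j),\qquad\tau_j^2=d_j^2-d^2\le3\delta D^2.$$

All these terms are nonnegative. Moreover, $(F_b*G_\tau)(0)\ge cb^s(1+b\tau)^{-s}$ for $\tau\ge0$, because $F$ is bounded below near the origin. Taking $x=x_j$ gives

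$$w_j\le Cb^{-s}(1+\delta\ell)^{s/2}\qquad\text{whenever }x_j\in\tfrac12Q.$$

By Lemma 1, the neurons with centers in $\frac12Q$ sum to at least $1/2$ on $\frac14Q$, so their total weight is at least $c$. Thus $N\ge cb^s(1+\delta\ell)^{-s/2}$. □

For the rest of this section, $s\ge2$. We shall cancel the Fourier coefficients in (6) one sphere $\|\xi\|^2=k$ at a time, using one width for each sphere. This is reminiscent of the removal of frequencies in successive time intervals by Lebeau and Robbiano [14]. Here, however, the weights must stay positive, and a sphere containing many frequencies must be cancelled with few neurons.

Both requirements can be met on lattices in which the length of a vector determines its divisibility. Put

$$q=\min(s,4),\qquad\Gamma=\mathbb Z^2\times(\sqrt{231}\,\mathbb Z)^{q-2},\qquad\mathcal S=\{\|\xi\|^2:0\ne\xi\in\Gamma\}\subset\mathbb N.$$

Note that $231=3\cdot7\cdot11$. For an integer $k\ge1$, let $m(k)$ be the least number of the form $3^a$, $7^a$ or $11^a$, $a\ge1$, whose square does not divide $k$.

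We use Landau's theorem [12] that, for $x>1$, at most $Cx/\sqrt{\log x}$ positive integers up to $x$ are sums of two squares. It plays the same role here as in Erdős's example of a planar set with few distances [7].

**Lemma 7.**

1) *If $n$ has no prime factors other than $3,7,11$, and $\xi\in\Gamma$, then $\xi\in n\Gamma$ if and only if $n^2$ divides $\|\xi\|^2$.*

2) *For $K\ge2$,*

$$\sum_{k\in\mathcal S,\ k\le K}m(k)^q\le\begin{cases}CK/\sqrt{\log K},&q=2,\\ CK,&q=3,4.\end{cases}$$

**Proof.** 1) Necessity is clear. For sufficiency, by induction it is enough to treat $n=p\in\{3,7,11\}$. Write

$$\|\xi\|^2=a_1^2+a_2^2+231(a_3^2+a_4^2)$$

with integer coordinates $a_i$, absent coordinates being zero. Since $p\equiv3\pmod4$, the prime $p$ divides $a^2+b^2$ only if it divides both $a$ and $b$. If $p^2$ divides $\|\xi\|^2$, then $p$ divides $a_1^2+a_2^2$, and hence $a_1$ and $a_2$. Therefore $p^2$ divides $231(a_3^2+a_4^2)$, so $p$ also divides $a_3$ and $a_4$.

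2) Let $Z(x)$ be the number of elements of $\mathcal S$ not exceeding $x$. For $y\ge1$, let $n_y$ be the product of the largest powers of $3$, $7$ and $11$ that do not exceed $y$. Then $n_y\ge y^3/231$. If $k\in\mathcal S$ and $m(k)>y$, then $n_y^2$ divides $k$, and $k/n_y^2\in\mathcal S$ by 1). Hence

$$\sum_{k\in\mathcal S,\ k\le K}m(k)^q\le Z(K)+q\int_1^\infty y^{q-1}Z(K/n_y^2)\,dy.$$

Since $Z(x)\le x$ and $q\le4$, the right side is at most $CK$.

For $q=2$ we also have

$$Z(K/n^2)\le\frac{CK}{n\sqrt{\log K}},\qquad n\ge1.$$

This follows from Landau's theorem if $n\le K^{1/4}$, and from $Z(K/n^2)\le K^{3/4}/n$ otherwise. As $\int_1^\infty y\,n_y^{-1}dy<\infty$, the sharper bound follows. □

**Lemma 8.** *There is $A=A(s)\ge1$ such that, for every integer $K\ge2$ and every $T\ge1$, there is a positive Gaussian sum $u$, periodic as in Lemma 6, with*

$$|u-1|\le2^se^{-(T-1)K},\qquad T\le\pi^2d_j^2\le T+AK,\qquad\rho\le\frac{CK^{s/2}}{\Psi_s(K^2)}.$$

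**Proof.** For $m\ge1$ put

$$\Lambda_m=m\Gamma\times(\sqrt{K+1}\,\mathbb Z)^{s-q}.$$

Then $\Lambda_1^*\subset\Lambda_m^*$ and $\det\Lambda_m=m^q\det\Lambda_1$. By (6), after equal terms are combined,

$$\Theta_{\Lambda_m,t}+z\,\Theta_{\Lambda_1,t},\qquad|z|\le m^{-q},\tag{7}$$

is a sum of Gaussians of width $\sqrt t/\pi$, centered on $\Lambda_m^*$, with nonnegative weights. Terms of weight zero are omitted. We shall add up layers of the form (7).

Let $k_1<\dots<k_n$ be the elements of $\mathcal S$ not exceeding $K$, and put $m_j=m(k_j)$. Set $t_n=T$ and $a_1=1$, and for $2\le j\le n$ define

$$\Delta_j=2\log(8m_{j-1}^qm_j^q),\qquad t_{j-1}=t_j+\Delta_j,\qquad a_j=a_{j-1}e^{-\Delta_j(k_j-1/2)}.$$

By Lemma 7,

$$t_1-T\le2K\log8+4\sum_jm_j^q\le AK$$

for a suitable $A$.

These choices make the $i$th layer dominant on the $i$th sphere. Indeed, the functions $b_j(k)=a_je^{-t_jk}$ satisfy

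$$\frac{b_j(k)}{b_{j-1}(k)}=e^{\Delta_j(k-k_j+1/2)}.$$

At $k=k_i$ this ratio is at least $8m_{j-1}^qm_j^q$ if $j\le i$, and at most the reciprocal of that number if $j>i$. Thus, for $j\ne i$,

$$r_{ij}:=\frac{b_j(k_i)}{b_i(k_i)}\le8^{-|i-j|}m_i^{-q},\qquad\text{and so}\qquad\sum_{j\ne i}r_{ij}\le\frac27m_i^{-q}.\tag{8}$$

Let $\chi_{ij}=1$ if $m_j^2$ divides $k_i$, and $\chi_{ij}=0$ otherwise. By the definition of $m_i$, we have $\chi_{ii}=0$. Consider the system

$$z_i=-\sum_{j\ne i}r_{ij}(\chi_{ij}+z_j),\qquad1\le i\le n.\tag{9}$$

By (8), its right side maps the box $\{z:|z_i|\le m_i^{-q}\text{ for all }i\}$ into itself and is a contraction in the maximum norm. Hence (9) has a solution in this box. With this solution, define

$$V=\sum_{j=1}^na_j\big(\Theta_{\Lambda_{m_j},t_j}+z_j\Theta_{\Lambda_1,t_j}\big).$$

By (7), $V$ is a positive Gaussian sum. Its widths are as required, and its terms repeat under $\Lambda_1^*$, a rectangular lattice with spacings at most $1$. The number of terms per unit volume is at most

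$$\det\Lambda_1\sum_jm_j^q\le CK^{(s-q)/2}\sum_jm_j^q.$$

By Lemma 7 this is $O(K/\sqrt{\log K})$ for $s=2$, $O(K)$ for $s=3$, and $O(K^{s/2-1})$ for $s\ge4$. These are the asserted bounds for $\rho$.

It remains to estimate the error. The Fourier coefficient of $V$ at $\xi\in\Lambda_1$ is

$$V_\xi=\sum_{j=1}^nb_j(\|\xi\|^2)\big(\mathbf 1_{\Lambda_{m_j}}(\xi)+z_j\big).$$

Suppose that $0<\|\xi\|^2\le K$. Then the last $s-q$ coordinates of $\xi$ vanish, so $\|\xi\|^2=k_i$ for some $i$. Part 1) of Lemma 7 gives $\mathbf 1_{\Lambda_{m_j}}(\xi)=\chi_{ij}$, whichever point of the sphere $\xi$ is. The single equation (9) for this $i$ therefore gives $V_\xi=0$ on the whole sphere.

Since $|z_j|\le1/2$, we have $|\mathbf 1_{\Lambda_{m_j}}(\xi)+z_j|\le1+z_j$ for all $\xi$. Hence

$$|V_\xi|\le V_0e^{-T\|\xi\|^2},\qquad V_0=\sum_ja_j(1+z_j)>0.$$

The function $u=V/V_0$ thus satisfies

$$|u-1|\le\sum_{\xi\in\Lambda_1,\ \|\xi\|^2>K}e^{-T\|\xi\|^2}\le e^{-(T-1)K}\sum_{\xi\in\Lambda_1}e^{-\|\xi\|^2}\le2^se^{-(T-1)K}.\qquad\square$$

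We can now show that a common width is not optimal in several variables.

**Theorem 3.** *For $s\ge2$ and $0\le\delta\le1$,*

$$N_s(\varepsilon,\delta)\le C\,\frac{\varepsilon^{-s}\ell^{s/2}}{\Psi_s(2+\delta\ell)}.$$

*In particular, for every fixed $\delta>0$,*

$$N_s(\varepsilon,\delta)=\begin{cases}O\big(\varepsilon^{-2}\ell/\sqrt{\log\ell}\,\big),&s=2,\\ O\big(\varepsilon^{-3}\ell^{5/4}\big),&s=3,\\ O\big(\varepsilon^{-s}\ell^{(s-1)/2}\big),&s\ge4.\end{cases}$$

**Proof.** Put $K=\lfloor\sqrt{\delta\ell/A}\rfloor$. If $K<2$, then $\delta\ell<4A$, and the claim follows from Theorem 2.

Otherwise apply Lemma 8 with $T=1+2\ell/K\le3\ell/K$. The resulting sum satisfies $|u-1|\le2^s\varepsilon^2$, and its spread is at most

$$\sqrt{1+\frac{AK}T}-1\le\frac{AK}{2T}\le\frac{AK^2}{4\ell}\le\delta.$$

Its widths are at most $2\sqrt T/\pi\le\sqrt T$. Lemma 6 gives

$$N_s(\varepsilon,\delta)\le C\varepsilon^{-s}\frac{(KT)^{s/2}}{\Psi_s(K^2)}\le C\,\frac{\varepsilon^{-s}\ell^{s/2}}{\Psi_s(K^2)}.$$

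Finally, $2+\delta\ell\le CK^2$ and $K\ge2$, so $\Psi_s(2+\delta\ell)\le C\Psi_s(K^2)$. □

**Corollary 1.** *Let $s\ge1$ and $\delta=\delta(\varepsilon)\in[0,\infty]$. Then*

$$\lim_{\varepsilon\to0}\frac{N_s(\varepsilon,\delta)}{N_s(\varepsilon,0)}=0$$

*if and only if $s\ge2$ and $\delta\log(1/\varepsilon)\to\infty$.*

**Proof.** For $s=1$ the ratio tends to $1$ by Theorem 1. If $\delta\ell$ is bounded along a sequence $\varepsilon\to0$, then Theorem 2 bounds the ratio away from zero along that sequence. If $s\ge2$ and $\delta\ell\to\infty$, apply Theorem 3 with $\min(\delta,1)$ to the numerator, and Theorem 2 with $\delta=0$ to the denominator. □

## 4. An example and discussions

**Example 1.** *Lemma 8 also reduces the saturation error at a fixed scale. Take $T=AK$ and rescale so that all widths lie in $[1,\sqrt2]$. The sum then has at most $CK^s/\Psi_s(K^2)$ terms per unit volume and differs from $1$ by at most $2^se^{-K^2/2}$. For comparison, consider a lattice sum (6) with $\rho$ terms per unit volume and width in the same interval. By Minkowski's theorem it has a nonzero frequency of length at most $C\rho^{1/s}$. For a large budget of $\rho$ terms per unit volume, this gives the following bounds for $\sup|u-1|$.*

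| dimension | any lattice sum (6): at least | Lemma 8: at most |
|---|---|---|
| $s=2$ | $\exp(-C\rho)$ | $\exp(-c\rho\sqrt{\log\rho})$ |
| $s=3$ | $\exp(-C\rho^{2/3})$ | $\exp(-c\rho^{4/5})$ |
| $s\ge4$ | $\exp(-C\rho^{2/s})$ | $\exp(-c\rho^{2/(s-1)})$ |

**Remark 2.** *The operators of Theorem 3 satisfy a Jackson type estimate for every $f\in C(Q)$. Let $\omega$ be the Euclidean modulus of continuity. Using $|f(x)-f(y)|\le(1+\|x-y\|/\varepsilon)\,\omega(f;\varepsilon)$ in the proof of Lemma 2 gives*

$$\|Lf-f\|_{C(Q)}\le3\,\omega(f;\varepsilon)+C\varepsilon^2\|f\|_{C(Q)}.$$

*The system (9) does not involve $f$. As in (1), each coefficient is one sample multiplied by a fixed positive number.*

**Remark 3.** *The saving in Theorem 3 stops growing at $s=4$ for an arithmetic reason. Every rational quadratic form in five or more variables has a nontrivial zero over each $p$-adic field [17, Chapter IV]. Hence part 1) of Lemma 7 has no analogue for lattices of rank greater than four.*

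**Remark 4.** *Theorem 1 and the threshold in Corollary 1 are sharp. We have not determined the exact order of $N_s(\varepsilon,\delta)$ for $s\ge2$ and fixed $0<\delta\le1$. It lies between $\varepsilon^{-s}$ and the bound of Theorem 3. The constants in the construction have not been optimized, and the saving is asymptotic as $\varepsilon\to0$.*

## References

[1] G. A. Anastassiou, *Rate of convergence of some neural network operators to the unit-univariate case*, J. Math. Anal. Appl. **212**(1997), 237–262.

[2] R. K. Beatson, W. A. Light, *Quasi-interpolation in the absence of polynomial reproduction*, in: *Numerical Methods of Approximation Theory*, Birkhäuser, 1992, 21–39.

[3] P. Cardaliaguet, G. Euvrard, *Approximation of a function and its derivative with a neural network*, Neural Networks **5**(1992), 207–220.

[4] Z. Chen, F. Cao, *The construction and approximation of neural networks operators with Gaussian activation function*, Math. Commun. **18**(2013), 185–207.

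[5] D. Darrow, *Sharp Gaussian approximation on the line*, arXiv:2612.31705, 2026.

[6] M. Egidi, I. Veselić, *Sharp geometric condition for null-controllability of the heat equation on $\mathbb R^d$ and consistent estimates on the control cost*, Arch. Math. **111**(2018), 85–99.

[7] P. Erdős, *On sets of distances of $n$ points*, Amer. Math. Monthly **53**(1946), 248–250.

[8] T. Hangelbroek, A. Ron, *Nonlinear approximation using Gaussian kernels*, J. Funct. Anal. **259**(2010), 203–219.

[9] A. T. Kalai, A. Moitra, G. Valiant, *Efficiently learning mixtures of two Gaussians*, in: *Proc. 42nd ACM Symposium on Theory of Computing*, 2010, 553–562.

[10] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, Stanford, 1968.

[11] O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc. **129**(2001), 3037–3047.

[12] E. Landau, *Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate*, Arch. Math. Phys. (3) **13**(1908), 305–312.

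[13] F. Lanzara, V. Maz'ya, G. Schmidt, *Approximate approximations from scattered data*, J. Approx. Theory **145**(2007), 141–170.

[14] G. Lebeau, L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations **20**(1995), 335–356.

[15] Y. Ma, Y. Wu, P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913, 2024.

[16] V. Maz'ya, G. Schmidt, *Approximate Approximations*, American Mathematical Society, Providence, 2007.

[17] J.-P. Serre, *A Course in Arithmetic*, Springer-Verlag, New York, 1973.
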